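# A short proof of the complexity bound for the double smoothing technique

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devolder, Glineur and Nesterov proved that their double smoothing method finds an approximate primal-dual solution of accuracy $\epsilon$ in $O(\frac1\epsilon\ln\frac1\epsilon)$ gradient iterations. The result concerns convex problems over functions of time with bounded constraint sets and finite-dimensional coupling constraints, whose dual has a solution with a known norm bound. We give a short, self-contained proof for the same method and parameters, with smaller constants. One inequality, valid at any point where the regularized dual gradient is small, bounds the dual error, the primal error and the infeasibility together. No estimate on the size of the iterates is needed. Under the same assumptions, we show that the computed controls converge in norm to an optimal control as $\epsilon\to0$.

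**Keywords:** convex optimization, smoothing technique, fast gradient methods, complexity bounds, optimal control.

## 1 Introduction

This paper is about the double smoothing technique of Devolder, Glineur and Nesterov [5] (see also [6]). The technique dualizes the coupling constraints of a convex problem, regularizes the dual function twice, and minimizes it by a fast gradient method. A primal point is then read off from the last dual iterate. The main result of [5] assumes that the constraint sets are bounded and that some dual solution has norm at most $R$. It states that after $O(\frac1\epsilon\ln\frac1\epsilon)$ iterations the dual error is at most $\epsilon$, the primal error is at most $2(1+2\sqrt3)\epsilon$, and the constraint violation is at most $2\epsilon/R$.

The proof in [5, Section 5] estimates these three quantities one after another. It needs a bound on the regularized dual solution and an estimate of the distance from the iterates to that solution. It also needs the fact that this distance never exceeds its initial value, which is asserted in [5, (14)] without details. Boţ and Hendrich [3] extend the method and follow the same plan. A shorter analysis, for entropy minimization, is due to Gasnikov, Gasnikova, Nesterov and Chernov [7]. They bound the primal objective by expanding the squared norm of the regularized gradient and keeping the cross term. Their feasibility estimate still relies on the bounds for the regularized solution and the iterates [7, Lemmas 3–5].

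We use the same expansion, but keep one more term: the squared constraint residual. After completing a square, we obtain three nonnegative quantities whose sum is at most $\epsilon$, and each gives one of the required estimates. This argument (Lemma 3) replaces the chain of estimates in [5, Sections 5.1–5.3]. It concerns a single point and does not depend on how that point was found. The constants for the primal error and the constraint violation both become $\frac32$.

Solving a quadratic inequality for the residual is a familiar step in the analysis of penalty methods; see [8] and [11, Lemma 1]. Our contribution is to combine it with the expansion above, so that the bounds on the iterates become unnecessary. We claim no new order of complexity. Methods that return an average of primal points can avoid the logarithm [10, 1], but they are different from the method studied here.

The paper is organized as follows. Section 2 states the problem and its dual. Sections 3 and 4 contain two standard facts, the smoothness of the regularized dual and the rate of the fast gradient method, which we prove for completeness. Section 5 proves the complexity bound. Section 6 proves strong duality and convergence of the controls, and Section 7 applies the results to optimal control.

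## 2 The problem and its dual

Following [5], consider

$$
P^*=\inf_{u\in U}\Big\{J(u)=\int_0^T F(t,u(t))\,dt\ :\ \mathcal A_iu=\int_0^T A_i(t)u(t)\,dt\in Q_i,\ \ i=1,\dots,N\Big\},\tag{1}
$$

where $T<\infty$ and $U=\{u\in L^2([0,T],\mathbb R^m): u(t)\in Q(t)\text{ a.e.}\}$.

**Assumption 1.**

1. The matrix functions $A_i(t)\in\mathbb R^{n_i\times m}$ are square integrable.
2. The sets $Q_i\subset\mathbb R^{n_i}$ are nonempty, convex and compact.
3. The sets $Q(t)$ are closed and convex, their union $Q$ is bounded, and $U\ne\emptyset$.
4. The function $F$ is continuous and bounded on $[0,T]\times Q$, and convex in its second argument.

Boundedness of $F$ is also used in [5, Sections 6 and 7]. The differentiability of $F$ assumed there will not be needed.

Put $n=\sum_i n_i$, $X=Q_1\times\dots\times Q_N$ and $\mathcal A=(\mathcal A_1,\dots,\mathcal A_N)$. Let

$$
D=\sup_{u\in U}\tfrac12\|u\|^2,\qquad \hat D=\max_{x\in X}\tfrac12\|x\|^2,
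$$

where $\|\cdot\|$ is the $L^2$ or Euclidean norm. If one of these numbers is zero, replace it by any positive number.

We treat the control $u$ and the target point $x$ as one variable $w=(u,x)$ in the Hilbert space $E=L^2\times\mathbb R^n$, with norm

$$
\|w\|_E^2=\frac{\|u\|^2}{4D}+\frac{\|x\|^2}{4\hat D}.
$$

Then $W=U\times X$ lies in the unit ball of $E$. Define $f(w)=J(u)$ on $W$, and $Bw=x-\mathcal Au$. Problem (1) becomes

$$
P^*=\inf\{f(w):\ w\in W,\ Bw=0\}.
$$

The set $W$ is closed and convex, and $f$ is convex, bounded and continuous on $W$. (For closedness and continuity, pass to subsequences converging a.e. and use dominated convergence.) By the Cauchy–Schwarz inequality,

$$
\|Bw\|\le M\|w\|_E,\qquad M^2:=4\Big(\hat D+D\sum_{i=1}^N\|\mathcal A_i\|^2\Big).
$$

The dual problem, in minimization form, is

$$
-D^*=\theta^*=\inf_{z\in\mathbb R^n}\theta(z),\qquad \theta(z)=\sup_{w\in W}\{\langle z,Bw\rangle-f(w)\}.\tag{2}
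$$

Testing the supremum with feasible points gives $D^*\le P^*$.

**Assumption 2.** Problem (2) has a solution $z^{**}$ with $\|z^{**}\|\le R$, where $R>0$ is known.

This is condition (16) of [5], in the form in which it is used there. Assumptions 1 and 2 hold throughout the paper.

## 3 The two regularizations

Fix $\epsilon>0$ and put

$$
\kappa=\frac{\epsilon}{2R^2},\qquad L=\frac{M^2}{\epsilon}+\kappa,\qquad \ell(w,z)=\langle z,Bw\rangle-f(w)-\frac\epsilon2\|w\|_E^2 .
$$

The function $\ell(\cdot,z)$ is continuous and strongly concave on the closed convex set $W$, so it has a unique maximizer $w(z)$. Define

$$
\theta_\epsilon(z)=\ell(w(z),z),\qquad g(z)=\theta_\epsilon(z)+\frac\kappa2\|z\|^2,\qquad G(z)=Bw(z)+\kappa z .
$$

These are exactly the objects of [5]. Indeed, $\frac\epsilon2\|w\|_E^2=\frac\mu2\|u\|^2+\frac\rho2\|x\|^2$ with $\mu=\frac{\epsilon}{4D}$ and $\rho=\frac{\epsilon}{4\hat D}$, the values chosen in [5, (21)]. In the notation of that paper, $\theta_\epsilon=\theta_{\rho,\mu}$, $g=\theta_{\rho,\mu,\kappa}$ and $L=L(\rho,\mu,\kappa)$, and the first component of $w(z)$ is the control $u_{\mu,z}$.

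Since $W$ lies in the unit ball,

$$
\theta(z)-\tfrac\epsilon2\le\theta_\epsilon(z)\le\theta(z).\tag{3}
$$

For $w\in W$, compare $w(z)$ with $w(z)+t(w-w(z))$, use the convexity of $f$, and let $t\downarrow0$. This gives the optimality condition

$$
\langle z,B(w-w(z))\rangle-f(w)+f(w(z))\le\epsilon\langle w(z),w-w(z)\rangle_E,\tag{4}
$$

which can be rewritten as

$$
\ell(w,z)\le\theta_\epsilon(z)-\tfrac\epsilon2\|w-w(z)\|_E^2.\tag{5}
$$

The next lemma is a form of Nesterov's smoothing theorem [10].

**Lemma 1.** *For all $y,z\in\mathbb R^n$,*

$$
\tfrac\kappa2\|z-y\|^2+\tfrac\epsilon2\|w(z)-w(y)\|_E^2\ \le\ g(z)-g(y)-\langle G(y),z-y\rangle\ \le\ \tfrac L2\|z-y\|^2.\tag{6}
$$

**Proof.** Let $h=z-y$ and $d=w(z)-w(y)$. The middle expression equals $\gamma+\frac\kappa2\|h\|^2$, where $\gamma=\theta_\epsilon(z)-\theta_\epsilon(y)-\langle h,Bw(y)\rangle$. Applying (5) at $z$ and then at $y$, we get

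$$
\begin{aligned}
\gamma&=\theta_\epsilon(z)-\ell(w(y),z)\ \ge\ \tfrac\epsilon2\|d\|_E^2,\\
\gamma&=\langle h,Bd\rangle+\ell(w(z),y)-\theta_\epsilon(y)\ \le\ M\|h\|\,\|d\|_E-\tfrac\epsilon2\|d\|_E^2\ \le\ \tfrac{M^2}{2\epsilon}\|h\|^2.\qquad\square
\end{aligned}
$$

Thus $G=\nabla g$, and $g$ is strongly convex with parameter $\kappa$. Denote its minimizer by $z^*$ and its minimal value by $g^*$. Then $G(z^*)=0$.

## 4 The fast gradient scheme

Let $q=\sqrt{\kappa/L}\in(0,1)$. The method of [5] is the following scheme from [9], started at $z_0=y_0=0$:

$$
z_{k+1}=y_k-\frac1L\,G(y_k),\qquad y_{k+1}=z_{k+1}+\frac{1-q}{1+q}\,(z_{k+1}-z_k).\tag{7}
$$

Its rate is classical [9, Theorem 2.2.3]. The proof below is the usual potential argument; compare [2, Section 10.7].

**Lemma 2.** *For all $k\ge0$,*

$$
\tfrac1{2L}\|G(z_k)\|^2\ \le\ g(z_k)-g^*\ \le\ 2(1-q)^k\,(g(0)-g^*).
$$

**Proof.** By (6), $g^*\le g(y-\frac1LG(y))\le g(y)-\frac1{2L}\|G(y)\|^2$ for every $y$. This proves the first inequality. Combining this descent estimate at $y_k$ with the lower bound in (6), we obtain for every $p$

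$$
g(z_{k+1})+\tfrac L2\|z_{k+1}-p\|^2\le g(p)+\tfrac{L-\kappa}2\|y_k-p\|^2.\tag{8}
$$

Put $d_k=z_k-z^*$, $d_{-1}=d_0$ and $b_k=d_k-(1-q)d_{k-1}$. Choose $p=(1-q)z_k+qz^*$. Then $z_{k+1}-p=b_{k+1}$ and $y_k-p=(b_k+q\cdot qd_k)/(1+q)$. Convexity of $\|\cdot\|^2$ and strong convexity of $g$ give, respectively,

$$
\begin{aligned}
\tfrac{L-\kappa}2\|y_k-p\|^2&\le(1-q)\big(\tfrac L2\|b_k\|^2+\tfrac{q\kappa}2\|d_k\|^2\big),\\
g(p)-g^*&\le(1-q)\big(g(z_k)-g^*-\tfrac{q\kappa}2\|d_k\|^2\big).
\end{aligned}
$$

Hence, by (8), the quantity $V_k=g(z_k)-g^*+\frac L2\|b_k\|^2$ satisfies $V_{k+1}\le(1-q)V_k$. Finally, $V_0=g(0)-g^*+\frac\kappa2\|z^*\|^2\le2(g(0)-g^*)$ by (6). $\square$

## 5 Solving the primal-dual problem

### 5.1 One inequality for the three errors

**Lemma 3.** *Let $z$ be any point with $\|G(z)\|\le\frac{\epsilon}{2R}$, and let $w=w(z)$. Then*

$$
\theta(z)-\theta^*\le\epsilon,\qquad -\tfrac32\epsilon\le f(w)-D^*\le\epsilon,\qquad \|Bw\|\le\frac{3\epsilon}{2R}.
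$$

**Proof.** Put $s=Bw$. We have $\|G(z)\|^2=\|s+\kappa z\|^2\ge\|s\|^2+2\kappa\langle z,s\rangle$ and $\frac1{2\kappa}=\frac{R^2}\epsilon$. Therefore, by (3) and the definition of $\theta_\epsilon$,

$$
\theta(z)+f(w)\ \le\ \frac\epsilon2+\langle z,s\rangle\ \le\ \frac\epsilon2+\frac{R^2}{\epsilon}\big(\|G(z)\|^2-\|s\|^2\big)\ \le\ \frac{3\epsilon}4-\frac{R^2}\epsilon\|s\|^2 .
$$

Completing the square and using $\theta^*+D^*=0$, we get

$$
\big[\theta(z)-\theta^*\big]+\big[f(w)-D^*+R\|s\|\big]+\frac1\epsilon\Big(R\|s\|-\frac\epsilon2\Big)^2\ \le\ \epsilon.\tag{9}
$$

All three terms are nonnegative. For the second one, this follows from

$$
-D^*=\theta(z^{**})\ge\langle z^{**},s\rangle-f(w)\ge-R\|s\|-f(w).
$$

So each term lies in $[0,\epsilon]$. The first gives the dual estimate, the third gives $R\|s\|\le\frac32\epsilon$, and the second then gives both bounds on $f(w)-D^*$. $\square$

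### 5.2 The complexity bound

Denote

$$
\Delta=\theta(0)-\theta^*,\qquad C=\frac L\kappa=1+\frac{8R^2}{\epsilon^2}\Big(\hat D+D\sum_{i=1}^N\|\mathcal A_i\|^2\Big),
$$

$$
k(\epsilon)=\sqrt C\,\ln\Big(4C\Big(1+\frac{2\Delta}\epsilon\Big)\Big)=O\Big(\frac1\epsilon\ln\frac1\epsilon\Big).
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $z_k$ be generated by (7). For every $k\ge k(\epsilon)$, the point $(u_k,x_k)=w(z_k)\in U\times X$ satisfies*

$$
\theta(z_k)-\theta^*\le\epsilon,\qquad |J(u_k)-D^*|\le\tfrac32\epsilon,\qquad \|\mathcal Au_k-x_k\|\le\frac{3\epsilon}{2R}.
$$

**Proof.** By (3), $g(0)\le\theta(0)$ and $g^*\ge\theta^*-\frac\epsilon2$. Since $q=C^{-1/2}$, Lemma 2 gives

$$
g(z_k)-g^*\le(2\Delta+\epsilon)\,e^{-qk}\le\frac\epsilon{4C}.\tag{10}
$$

Hence $\|G(z_k)\|^2\le2L\cdot\frac{\epsilon}{4C}=\frac{\kappa\epsilon}2=\big(\frac\epsilon{2R}\big)^2$, and Lemma 3 applies. $\square$

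Since $x_k-\mathcal Au_k=\nabla\theta_{\rho,\mu}(z_k)$, Theorem 1 implies the estimates (26)–(28) of [5].

**Remark 1.** No additional iterations are required. To obtain (26) from the gradient estimate of [5, Section 5.2], one needs

$$
4L(\Delta+\tfrac\epsilon2)\,e^{-qk}\le(2-\sqrt3)^2\,\frac{\epsilon^2}{R^2}.
$$

Our condition $k\ge k(\epsilon)$ is the same inequality with the larger constant $\frac14$ in place of $(2-\sqrt3)^2$.

**Remark 2.** The separate count for the dual error in [5, (23)] also follows. Since $g^*\le g(z^{**})\le\theta^*+\frac\epsilon4$, (3) and the first inequality in (10) give, for all $k$,

$$
\theta(z_k)-\theta^*\le\tfrac34\epsilon+(2\Delta+\epsilon)e^{-qk}.
$$

This is at most $\epsilon$ once $k\ge\sqrt C\ln\big(8(\Delta+\frac\epsilon2)/\epsilon\big)$. The corresponding constant in [5] is $\frac{25}2$ instead of $8$.

## 6 Strong duality and convergence of the controls

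Theorem 2 of [5] asserts strong duality and weak convergence of the computed controls. Its proof treats a weakly convergent subsequence. We show that the whole sequence converges in norm, using a classical Cauchy argument for monotone operators due to Crandall and Pazy [4].

**Theorem 2.** *Let Assumptions 1 and 2 hold. Then $P^*=D^*$, and (1) has an optimal solution $\bar u$ with the following property. If $\epsilon_j\to0$ and $\hat u_j$ is the control obtained after at least $k(\epsilon_j)$ iterations with accuracy parameter $\epsilon_j$, then $\hat u_j\to\bar u$ in $L^2$.*

**Proof.** Write $z_\epsilon$ and $w_\epsilon$ for the points $z^*$ and $w(z^*)$ that correspond to $\epsilon$. The equation $G(z^*)=0$ reads $Bw_\epsilon=-\frac{\epsilon}{2R^2}z_\epsilon$. By Lemma 3,

$$
Bw_\epsilon\to0,\qquad f(w_\epsilon)\to D^*\quad(\epsilon\downarrow0),\qquad \|z_\epsilon\|\le3R.
$$

In particular, the points $p_\epsilon=\big(w_\epsilon,\ z_\epsilon/(\sqrt2R)\big)$ are bounded in $E\times\mathbb R^n$.

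Let $0<\delta<\epsilon$. Write (4) for $(\epsilon,z_\epsilon)$ with $w=w_\delta$, and for $(\delta,z_\delta)$ with $w=w_\epsilon$. Adding the two inequalities gives

$$
\langle z_\epsilon-z_\delta,B(w_\delta-w_\epsilon)\rangle\le\langle\epsilon w_\epsilon-\delta w_\delta,\ w_\delta-w_\epsilon\rangle_E .
$$

Since $B(w_\delta-w_\epsilon)=(\epsilon z_\epsilon-\delta z_\delta)/(2R^2)$, this says that $\langle\epsilon p_\epsilon-\delta p_\delta,\ p_\epsilon-p_\delta\rangle\le0$. Equivalently,

$$
\|p_\epsilon-p_\delta\|^2\le\frac{\epsilon-\delta}{\epsilon+\delta}\big(\|p_\delta\|^2-\|p_\epsilon\|^2\big).
$$

Thus $\|p_\epsilon\|^2$ does not decrease as $\epsilon\downarrow0$. Being bounded, it converges, and the same inequality shows that $p_\epsilon$ is Cauchy. So $w_\epsilon$ converges to some $\bar w=(\bar u,\bar x)\in W$ with $B\bar w=0$ and $f(\bar w)=D^*\le P^*$. Therefore $\bar u$ is optimal and $P^*=D^*$.

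Finally, let $k\ge k(\epsilon)$. The lower bound in (6) with $y=z^*$, together with (10), gives

$$
\|w(z_k)-w_\epsilon\|_E^2\le\frac2\epsilon\,(g(z_k)-g^*)\le\frac1{2C}.
$$

The right-hand side tends to zero with $\epsilon$, so $\hat u_j\to\bar u$. $\square$

## 7 Application to optimal control

As in [5, Section 7], let the state obey $\dot\xi=K(t)\xi+S(t)u$, $\xi(0)=\xi_0$, with continuous matrices $K$ and $S$. We minimize $J$ over $U$ subject to $\xi(t_i)\in Q_i$ at given times $t_1,\dots,t_N\in(0,T]$. If $\Phi$ is the transition matrix of the system, then

$$
\xi(t)=\Phi(t,0)\xi_0+\int_0^t\Phi(t,\tau)S(\tau)u(\tau)\,d\tau .
$$

So the state constraints have the form required in (1), with the sets $Q_i$ translated by $-\Phi(t_i,0)\xi_0$.

Suppose that the resulting problem satisfies Assumptions 1 and 2. By Theorems 1 and 2, after $k\ge k(\epsilon)$ iterations we have an admissible control $u_k\in U$, with trajectory $\xi_k$, such that

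$$
|J(u_k)-P^*|\le\tfrac32\epsilon,\qquad \Big(\sum_{i=1}^N\operatorname{dist}^2(\xi_k(t_i),Q_i)\Big)^{1/2}\le\frac{3\epsilon}{2R}.
$$

As $\epsilon\to0$, these controls converge in $L^2$ to an optimal control. By the formula for $\xi$, their trajectories converge uniformly to the corresponding optimal trajectory.
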